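# More Permutations Always Help Only under Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single hypothesis with Gaussian errors, enlarging the group of a sign-flipping test never reduces its power. We ask which other error distributions have this property, and find that there are none. For every non-Gaussian symmetric distribution with a finite mean, there are nested groups and a level at which the smaller group has power close to one and the larger group has power close to zero. Under a mild tail and smoothness condition, the Gaussian is also the only distribution for which the entire group is always a best choice. Under logistic and Laplace errors, the entire group is beaten at conventional levels. Under light-tailed errors, it can have vanishing power at levels where a subgroup is consistent.

*Keywords:* characterization of the normal distribution, group invariance test, mismatched decoding, sign-flipping test, subgroup.

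## 1 Introduction

The sign-flipping test of Fisher (1935) compares the sum of the observations to the sums obtained by changing their signs. It stays exact if only a subgroup of the sign changes is used. This kind of restriction was introduced to save computation (Chung and Fraser, 1958), and Koning and Hemerik (2022) show that a well-chosen subgroup can outperform a Monte Carlo sample of the same size.

Koning (2023) goes further, and finds that a small subgroup can outperform the groups that contain it when many hypotheses are tested with the maxT method. His Theorem 2 rules this out for one hypothesis with Gaussian errors: along nested subgroups, the power can only increase. The proof uses that the sum is then a likelihood ratio statistic, as in Lehmann and Stein (1949). He doubts that the ordering persists for other statistics, but does not pursue this.

We ask for which error distributions the ordering holds. We keep the simplest setting: one hypothesis, i.i.d. observations, and the sum as test statistic. The familiar reasons to restrict a group are then absent. For example, Kim and Kim (2026) show that permuting within strata can beat the entire group, but their gain comes from differences between the strata. In their i.i.d. local model, all sufficiently well-spread permutation schemes have the same limiting power.

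### 1.1 Contributions

Our main result is a converse to Koning's theorem, and it needs no more than a finite mean. Either the sum is a likelihood ratio statistic and the power is monotone, or there are nested groups for which the smaller has power near one and the larger has power near zero. Only the Gaussian falls in the first case for every signal.

The larger group in this result is built for the purpose, so we also study the entire group. For regular errors with kurtosis different from 3, an explicit subgroup of index two beats it at levels arbitrarily close to any given one. At one special level, a single subgroup of index two beats it for every non-Gaussian density with an exponential moment. These gains are strict but very small. For light tails, we obtain a gain from zero to one over the entire group as well.

The two large-gain results borrow from mismatched decoding, surveyed by Scarlett et al. (2020). The exponent of our $p$-values is known there as the generalized mutual information, and Lemma 1 is a version of the usual random linear coding argument. Improving a rate by coding over blocks is due to Csiszár and Narayan (1995), and improving it by a product of two separately chosen codes is due to Lapidoth (1996). Scarlett et al. (2015) verify numerically that an improvement occurs for a particular channel with binary inputs. These works provide examples. Our addition is Lemma 2, which shows that a suitable pair of groups exists in *every* case not excluded by the Neyman–Pearson lemma. The fixed-level results use a different argument, based on zeros of Hermite polynomials.

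## 2 The subgroup-based sign-flipping test

We observe
$$X_i=\mu+E_i,\qquad i=1,\dots,n,$$
where the errors are i.i.d. from a non-degenerate distribution $F$ that is symmetric about zero and has a finite mean. We test $\mu=0$ against $\mu>0$, and write $P$ for the law of $X_1$. Throughout, we only consider signals with $\mathbb P[X_1<0]>0$.

Let $\mathcal R_n=\{-1,1\}^n$ be the sign-flipping group, with identity $\mathbf 1$. For a subgroup $\mathcal S$, let $p^{\ge}_{\mathcal S}$ and $p^{>}_{\mathcal S}$ be the proportions of $s\in\mathcal S$ with $s'X\ge\mathbf 1'X$ and $s'X>\mathbf 1'X$. The $\mathcal S$-based test rejects if
$$(1-U)\,p^>_{\mathcal S}+U\,p^\ge_{\mathcal S}\le\alpha,$$
where $U$ is independent and uniform on $[0,1]$. Every subgroup then has size exactly $\alpha$, so that no comparison below is driven by a difference in size. We denote the power by $\pi_{\mathcal S}(\alpha,\mu)$.

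Our building blocks are the groups that flip an even number of the first $k$ signs:
$$\mathcal E_k=\{s\in\mathcal R_k: s_1\cdots s_k=1\},\qquad \mathcal E_{k,n}=\mathcal E_k\times\mathcal R_{n-k}.$$

A small example shows how they can help. Let $n=3$, $\alpha=1/2$, and let $F$ be uniform on $[-1,1]$. The entire group rejects when the mean is positive. The group $\mathcal E_3$ rejects when at least two of the three pairwise sums are positive, that is, when the midrange is positive. For $1/3\le\mu<1$, the type II errors are $\frac9{16}(1-\mu)^3$ and $\frac12(1-\mu)^3$. In effect, the subgroup has replaced the sum by a statistic that suits the errors better.

## 3 Monotonicity characterizes Gaussianity

We call the signal $\mu$ *matched* if the measure $e^{-\lambda x}P(dx)$ is symmetric about zero for some $\lambda>0$. This says that, given the absolute values of the data, the log-likelihood of the signs is linear in the sum. If $F=\mathcal N(0,\sigma^2)$, every signal is matched, with $\lambda=\mu/\sigma^2$.

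**Theorem 1.** *Fix $F$ and $\mu>0$.*

*(a) If $\mu$ is matched, then $\pi_{\mathcal S}(\alpha,\mu)\le\pi_{\mathcal G}(\alpha,\mu)$ for all $n$, all $\alpha$ and all subgroups $\mathcal S\subseteq\mathcal G\subseteq\mathcal R_n$.*

*(b) If $\mu$ is not matched, there is a constant $C$ with the following property. For every $\varepsilon>0$, every sufficiently small $\alpha$ and every $n\ge C\log(1/\alpha)$, there are subgroups $\mathcal S\subset\mathcal G\subseteq\mathcal R_n$ with $|\mathcal S|<2/\alpha$ and*
$$\pi_{\mathcal S}(\alpha,\mu)>1-\varepsilon,\qquad \pi_{\mathcal G}(\alpha,\mu)<\varepsilon .$$

Part (a) is the argument of Lehmann and Stein (1949) and Koning (2023). In part (b), $\mathcal S$ has the smallest order that allows a rejection without randomization.

**Corollary 1.** *If $F$ is not Gaussian, the set of matched signals is either empty or of the form $\{h,2h,3h,\dots\}$ with $h>0$. In particular, Theorem 1(b) applies to all sufficiently small $\mu>0$. Hence, the power is monotone in the subgroup for all $n$, $\alpha$ and $\mu>0$ if and only if $F$ is Gaussian.*

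The failure of monotonicity carries over to permutation tests for two samples of equal size, even with asymmetric errors. Pair the observations across the samples, so that swapping a pair flips the sign of its difference. The difference of two errors is symmetric, and by Cramér's decomposition theorem it is Gaussian only if the errors are.

### 3.1 Selecting the subgroups

For a non-trivial subgroup $\mathcal C\subseteq\mathcal R_k$ and $X=(X_1,\dots,X_k)'$, define
$$I_{\mathcal C}(\lambda)=-\mathbb E\log\Big[\frac1{|\mathcal C|}\sum_{c\in\mathcal C}e^{\lambda(c-\mathbf 1)'X}\Big],\qquad R_{\mathcal C}=\max_{\lambda}I_{\mathcal C}(\lambda), \tag{1}$$
and let $\lambda_{\mathcal C}$ be the maximizer. The group $\mathcal C^m$, which acts on $m$ disjoint blocks, has a $p$-value of about $e^{-mR_{\mathcal C}}$. It can be thinned to nearly $e^{mR_{\mathcal C}}$ elements, in such a way that the observed sum is the largest in its orbit with high probability.

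Now take two such groups, $\mathcal A$ and $\mathcal B$. The product $\mathcal A^m\times\mathcal B^m$ has exponent $\max(I_{\mathcal A}+I_{\mathcal B})$. Thinning the two factors separately yields a subgroup with exponent close to $\max I_{\mathcal A}+\max I_{\mathcal B}$, which is larger unless $\lambda_{\mathcal A}=\lambda_{\mathcal B}$. Monotonicity therefore forces all groups to share one maximizer. We prove that the signal is matched as soon as $\mathcal R_1,\mathcal E_2,\mathcal E_3,\dots$ share one.

## 4 More power than the entire group

### 4.1 Fixed levels

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Define the Hermite polynomials $h_j$ by $h_j\phi=(-1)^j\phi^{(j)}$. We say that $Y$ has an exponential moment if $\mathbb Ee^{c|Y|}<\infty$ for some $c>0$.

**Theorem 2.** *Suppose $F$ has an absolutely continuous density $f$ with score $\psi=-f'/f$, and that $E_1$ and $\psi(E_1)$ have an exponential moment. Let $\nu_4$ and $\nu_6$ be the standardized fourth and sixth moments of $F$. Let $k\ge3$ satisfy*
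$$4k(\nu_4-3)^2+5\nu_6-7\nu_4^2-6\nu_4>0, \tag{2}$$
*and let $z\neq0$ be a zero of $h_{k-1}$. Then there are levels $\alpha_n\to1-\Phi(z)$ such that, for each sufficiently large $n$,*
$$\pi_{\mathcal E_{k,n}}(\alpha_n,\mu)>\pi_{\mathcal R_n}(\alpha_n,\mu)\quad\text{for all sufficiently small }\mu>0 .$$

If $\nu_4\ne3$, then (2) holds for all large $k$. Moreover, any open interval contains a zero of $h_{k-1}$ for all large $k$. So the entire group is beaten somewhere in every open interval of levels.

For Laplace errors $(\nu_4,\nu_6)=(6,90)$, and for logistic errors $(\nu_4,\nu_6)=(21/5,279/7)$. Both satisfy (2) with $k=4$, where $z=\sqrt3$ gives a level of about $.042$. For Gaussian errors, the left-hand side of (2) equals $-6$.

The reason to work near a zero of $h_{k-1}$ is as follows. Passing to $\mathcal E_{k,n}$ perturbs the critical value. The noise in this perturbation costs power, while its dependence on the likelihood ratio can add power. The leading term of the perturbation is proportional to $h_{k-1}$, and near a zero the benefit can exceed the cost.

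The next result has no condition on the kurtosis.

**Theorem 3.** *Suppose $F$ is not Gaussian, and has a density and an exponential moment. Let $\alpha=\Phi(1)$. For every sufficiently small $\mu_0>0$ and all sufficiently large $n$, there is a $\mu$ with $|\mu-\mu_0|\le n^{-1/2}$ and*
$$\pi_{\mathcal E_{3,n}}(\alpha,\mu)>\pi_{\mathcal R_n}(\alpha,\mu).$$

The level $\Phi(1)\approx.84$ is of no practical use, but together with Theorem 1(a) it completes a second characterization.

**Corollary 2.** *Suppose $F$ has a density and an exponential moment. The entire group is at least as powerful as each of its subgroups, for all $n$, $\alpha\in(0,1)$ and $\mu>0$, if and only if $F$ is Gaussian.*

### 4.2 Light tails

Let $\lambda=\lambda_{\mathcal R_1}$, which solves $\mathbb E[X_1\tanh(\lambda X_1)]=\mu$, and put $m_j=\mathbb E\tanh^j(\lambda X_1)$.

**Theorem 4.** *If $m_1<m_2$, there are $r>0$ and subgroups $\mathcal S_n\subset\mathcal R_n$ such that, with $\alpha_n=e^{-rn}$, we have $|\mathcal S_n|<2/\alpha_n$ and*
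$$\pi_{\mathcal S_n}(\alpha_n,\mu)\to1,\qquad\pi_{\mathcal R_n}(\alpha_n,\mu)\to0.$$
*The condition $m_1<m_2$ holds*

*(i) for every $\mu$, if $F$ is uniform, or has density $e^{-V}$ with $V$ even and $C^2$, and $V''$ strictly increasing on $[0,\infty)$;*

*(ii) for all sufficiently small $\mu$, if $\nu_4<3$.*

Case (i) includes the densities proportional to $e^{-|x|^q}$ with $q>2$. For these errors, Fisher's test has a strictly larger Bahadur slope once all but an exponentially small fraction of the sign-flips are discarded.

## 5 Discussion

Theorems 1 and 4 give large gains, but they need small levels and their subgroups are found by random selection. Theorems 2 and 3 use explicit subgroups and fixed limiting levels, but their gains vanish quickly with $n$. We do not claim a gain of practical size at $\alpha=.05$.

Two questions about the entire group remain open. We do not know whether Corollary 2 holds if only levels below $1/2$ are allowed, although for regular errors Theorem 2 reduces this to the case $\nu_4=3$. We also do not know whether the conclusion of Theorem 4 holds for logistic or Laplace errors.

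# Appendix

## 6 Proof of Theorem 1 and Corollary 1

Call a subgroup *clean* if $s'X<\mathbf 1'X$ for each of its elements $s\ne\mathbf 1$. Subgroups of clean groups are clean, and so are products of clean groups on disjoint coordinates. A clean group with at least $1/\alpha$ elements rejects.

**Lemma 1.** *Let $\mathcal C\subseteq\mathcal R_k$ be a non-trivial subgroup.*

*(i) $I_{\mathcal C}$ is $C^1$ and strictly concave, its maximizer $\lambda_{\mathcal C}$ exists and is positive, and $0<R_{\mathcal C}\le\log|\mathcal C|$.*

*(ii) Both $-m^{-1}\log p^\ge_{\mathcal C^m}$ and $-m^{-1}\log p^>_{\mathcal C^m}$ converge in probability to $R_{\mathcal C}$.*

*(iii) If $0<r<R_{\mathcal C}$, there are subgroups of $\mathcal C^m$ with at least $e^{mr}$ elements that are clean with probability tending to one.*

*Proof.* (i) The logarithm in (1) is convex in $\lambda$, is at least $-\log|\mathcal C|$, and has a derivative bounded by $2\sum_i|X_i|$. It is strictly convex on the event that all $X_i$ are negative, which has positive probability. We have $I_{\mathcal C}(0)=0$, and $I_{\mathcal C}'(0)>0$ because $\mu>0$. Finally, $I_{\mathcal C}'(\lambda)\to-\mathbb E\max_c(c-\mathbf 1)'X<0$ as $\lambda\to\infty$.

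(ii) Let $M_b(\lambda)$ be the average in (1) for the $b$th block $X^{(b)}$. Markov's inequality gives $p^\ge\le\prod_bM_b(\lambda_{\mathcal C})$, which is $e^{-m(R_{\mathcal C}+o_P(1))}$ by the law of large numbers.

For the other direction, fix $\lambda>\lambda_{\mathcal C}$ and put $a=-I'_{\mathcal C}(\lambda)>0$. Given $X$, draw $c_b\in\mathcal C$ independently, with probabilities proportional to $e^{\lambda c'X^{(b)}}$. Unconditionally, $Y=\sum_b(c_b-\mathbf 1)'X^{(b)}$ is a sum of i.i.d. terms with mean $a$. Hence $\mathbb P[0<Y\le2am\mid X]\to1$ in probability, and with probability tending to one,
$$p^>=\mathbb E\big[e^{-\lambda Y}1\{Y>0\}\mid X\big]\prod_bM_b(\lambda)\ge\tfrac12e^{-2\lambda am}\prod_bM_b(\lambda).$$
The exponent of the right-hand side is $I_{\mathcal C}(\lambda)+2\lambda a$, which tends to $R_{\mathcal C}$ as $\lambda\downarrow\lambda_{\mathcal C}$.

(iii) View $\mathcal C^m$ as a binary vector space, and draw a subspace of dimension $d=\lceil mr/\log2\rceil$ uniformly and independently of $X$. It contains a given non-identity element with probability at most $2^d/|\mathcal C|^m$. So it fails to be clean with probability at most $\mathbb E\min\{1,2^dp^\ge_{\mathcal C^m}\}$, which vanishes by (ii). Some fixed subspace does at least as well as this average. $\square$

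Write $t_i=\tanh(\lambda X_i)$. The average of $e^{\lambda c'X}$ over $\mathcal E_k$ is $\prod_i\cosh(\lambda X_i)+\prod_i\sinh(\lambda X_i)$, so that
$$I_{\mathcal E_k}(\lambda)=kI_{\mathcal R_1}(\lambda)-\mathbb E\log(1+t_1\cdots t_k). \tag{3}$$
It is known that matched laws satisfy $m_{2i-1}=m_{2i}$ for all $i$ (see Richardson and Urbanke, 2008, Chapter 4). The next proof recovers these identities from the maximizers alone.

**Lemma 2.** *If $\lambda_{\mathcal E_k}=\lambda_{\mathcal R_1}$ for all $k\ge2$, then $\mu$ is matched.*

*Proof.* Let $\lambda=\lambda_{\mathcal R_1}$ and $d_j=\mathbb E[X_1(1-t_1^2)t_1^{j-1}]$. Note that
$$\sum_{j\ge1}|X_1|(1-t_1^2)|t_1|^{j-1}\le2|X_1|.$$
We may therefore differentiate the last term of (3) under the expectation, and expand $1/(1+t_1\cdots t_k)$ as a geometric series. The other two terms of (3) have derivative zero at $\lambda$, so
$$\sum_{j\ge1}(-1)^{j-1}d_j\,m_j^{k-1}=0\qquad\text{for all }k\ge2.$$
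Consider the finite signed measure on $[-1,1]$ that puts mass $(-1)^{j-1}d_j$ at $m_j$, for each $j$. All its moments of positive order vanish. By the Weierstrass theorem, it has no mass at any non-zero point.

The even moments satisfy $m_2>m_4>\dots>0$, and $d_{2i}>0$. The mass $-d_{2i}$ at $m_{2i}$ must be cancelled, so there is an odd index $j(i)$ with $m_{j(i)}=m_{2i}$. These indices are distinct. They satisfy $j(i)\le2i-1$, because $|m_j|<m_{2i}$ for $j>2i$. By induction, $j(i)=2i-1$ for all $i$.

It follows that $\mathbb E[t_1^{2i-1}(1-t_1)]=0$ for all $i$. The law of $t_1$, weighted by $1-t_1$, thus has bounded support and vanishing odd moments, and so is symmetric. Since $1-\tanh(\lambda x)=e^{-\lambda x}/\cosh(\lambda x)$, the measure $e^{-\lambda x}P(dx)$ is symmetric too. $\square$

*Proof of Theorem 1.* (a) Let $\varphi_{\mathcal S}$ and $\varphi_{\mathcal G}$ be the rejection probabilities given the data. Both average to $\alpha$ over the $\mathcal G$-orbit of any $x$, as $\mathcal G$ is a union of cosets of $\mathcal S$. On this orbit, $\varphi_{\mathcal G}$ is one above a critical value $q$ and zero below it. Hence
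$$\sum_{g\in\mathcal G}(\varphi_{\mathcal G}-\varphi_{\mathcal S})(gx)\,e^{\lambda g'x}=\sum_{g\in\mathcal G}(\varphi_{\mathcal G}-\varphi_{\mathcal S})(gx)\,(e^{\lambda g'x}-e^{\lambda q})\ge0.$$
Integrating against the invariant measure $\prod_ie^{-\lambda x_i}P(dx_i)$ gives the claim.

(b) By Lemma 2, there is a $k$ for which $\mathcal A=\mathcal R_1$ and $\mathcal B=\mathcal E_k$ have different maximizers. Since $I_{\mathcal A\times\mathcal B}=I_{\mathcal A}+I_{\mathcal B}$, we have $R_{\mathcal A\times\mathcal B}<R_{\mathcal A}+R_{\mathcal B}$. Choose positive $r_1<R_{\mathcal A}$ and $r_2<R_{\mathcal B}$ with $r=r_1+r_2>R_{\mathcal A\times\mathcal B}$. Put $m=\lceil r^{-1}\log(1/\alpha)\rceil$. For $n\ge(k+1)m$, let $\mathcal G=\mathcal A^m\times\mathcal B^m$ act on the first $(k+1)m$ observations and fix the others.

Let $\alpha\to0$. By Lemma 1(ii), $p^>_{\mathcal G}>\alpha$ with probability tending to one, so the power of $\mathcal G$ vanishes. Applying Lemma 1(iii) to each factor gives a subgroup of $\mathcal G$ with at least $e^{mr}\ge1/\alpha$ elements that is clean with probability tending to one. Take for $\mathcal S$ any of its subgroups of order $2^{\lceil\log_2(1/\alpha)\rceil}$. $\square$

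*Proof of Corollary 1.* Let $P_{\pm\mu}$ be the translates of $F$, which are mirror images of each other. The signal is matched if and only if $e^{-\lambda x}P_\mu(dx)=e^{\lambda x}P_{-\mu}(dx)$ for some $\lambda>0$. Put $\beta=\lambda/\mu$ and multiply by $e^{\beta(x^2+\mu^2)/2}$. The condition then says that the locally finite measure $\eta(dy)=e^{\beta y^2/2}F(dy)$ has period $2\mu$.

In that case, $\int e^{by^2/2}F(dy)$ is finite exactly when $b<\beta$. So $\beta$ and $\eta$ are the same for all matched signals. The periods of $\eta$ form a closed subgroup of $\mathbb R$. If this subgroup is $\mathbb R$, then $\eta$ is a multiple of Lebesgue measure and $F$ is Gaussian. Otherwise it equals $2h\mathbb Z$ for some $h>0$. $\square$

## 7 Approximation of the reference distribution

Fix $k\ge3$. We write $\tilde O(a_n)$ for a term bounded by $Ca_n\log^Cn$, with $C$ non-random. We call a term *negligible* if it is $O(n^{-A})$ for every $A$.

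A unit vector $u\in\mathbb R^n$ is *regular* if
$$\max_i|u_i|\le n^{-1/2}\log^3n\quad\text{and}\quad\sum_i\sin^2(su_i)\ge n^{1/2}\ \text{ for } n^{2/5}\le|s|\le n^{k+6}.$$
Put $q_j=\sum_iu_i^j$, $u^I=\prod_{i\in I}u_i$ and $H_j=h_j\phi$. With $\zeta=\mathrm is$ and $M(\zeta)=\prod_i\cosh(\zeta u_i)$, define
$$\langle w\rangle_t=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{|s|\le\log n}e^{-\zeta t}M(\zeta)w(\zeta)\,ds,\qquad \Psi_I(t)=\tfrac12 1\{I=\emptyset\}+\Big\langle\zeta^{-1}\prod_{i\in I}\tanh(\zeta u_i)\Big\rangle_t .$$
Note that $\partial_t\langle w\rangle_t=-\langle\zeta w\rangle_t$.

**Lemma 3.** *Let $u$ be regular, let $\epsilon$ be uniform on $\mathcal R_n$, and let $|I|\le k+1$. Uniformly in $t$,*
$$\mathbb E\big[\epsilon^I1\{\epsilon'u>t\}\big]=\Psi_I(t)+\tilde O(n^{-k-5}), \tag{4}$$
*and the same holds with $\ge$. Moreover, for each fixed $j\ge0$,*
$$\Psi_\emptyset=1-\Phi-\tfrac{q_4}{12}H_3+\tilde O(n^{-2}),\qquad\langle\zeta^j\rangle=H_j-\tfrac{q_4}{12}H_{j+4}+\tilde O(n^{-2}). \tag{5}$$
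*If $Y_1,\dots,Y_n$ are i.i.d. with a density and an exponential moment, then outside an event of negligible probability, $(Y+\theta\mathbf 1)/\|Y+\theta\mathbf 1\|$ is regular for all $|\theta|\le1$.*

*Proof.* The characteristic function of $\epsilon'u$ is $M$. Conditionally on $\epsilon^I=1$, with $I\neq\emptyset$, it is $M\{1+\prod_I\tanh(\zeta u_i)\}$. Both are bounded by
$$2\prod_{i\notin I}|\cos(su_i)|\le C\exp\Big\{-\tfrac12\sum_i\sin^2(su_i)\Big\}.$$
For $|s|\le n^{2/5}$ the sum is at least $s^2/2$. By regularity, the bound is therefore negligible for $\log n\le|s|\le n^{k+6}$.

Add independent Gaussian noise with standard deviation $n^{-k-5}$ to $\epsilon'u$, and apply the Gil-Pelaez inversion formula. The range $|s|\ge\log n$ contributes a negligible amount. The two smoothed survival functions thus equal $\Psi_\emptyset$ and $\Psi_\emptyset+\Psi_I$ up to $\tilde O(n^{-k-5})$. These functions have Lipschitz constant $\tilde O(1)$, and the noise exceeds $n^{-k-5}\log n$ in absolute value with negligible probability. Removing the noise and subtracting proves (4).

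For (5), use that $M(\zeta)=e^{\zeta^2/2}\{1-q_4\zeta^4/12+\tilde O(n^{-2})\}$ when $|s|\le\log n$.

For the last claim, $\max_i|Y_i|\le\log^2n$ and $\|Y+\theta\mathbf 1\|\asymp n^{1/2}$ outside a negligible event. As $Y_1$ has a density,
$$\mathbb E\sin^2(s(Y_1+\theta))\ge\tfrac12\big(1-|\mathbb Ee^{2\mathrm isY_1}|\big)\ge c\min\{s^2,1\}.$$
For $cn^{-1/10}\le|s|\le n^{k+6}$, the sum of $n$ such squared sines has mean at least $c'n^{4/5}$. Hoeffding's inequality, applied on a polynomially fine grid of pairs $(s,\theta)$, finishes the proof. $\square$

Below, the *good event* is the event in Lemma 3, further restricted as follows. The observations, and in Section 8 their scores, are at most $\log^2n$ in absolute value, and the finitely many sample moments we use are within $\tilde O(n^{-1/2})$ of their means. By truncation and Hoeffding's inequality, its complement has negligible probability.

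## 8 Proof of Theorem 2

Scale $F$ to unit variance. Let $J=\{1,\dots,k\}$ and $\alpha_n=1-\Phi(z+c/n)$, with $c$ chosen below. Both powers equal $\alpha_n$ at $\mu=0$. Since $f'$ is integrable, the power of a test $\varphi$ has derivative $\mathbb E[\varphi\sum_i\psi(X_i)]$ at zero. It suffices to compare these derivatives, so all expectations in this section are under $\mu=0$.

**Step 1: conditioning.** Condition on the absolute values $|X_i|$, within the good event. The sign vector $\epsilon$ is uniform on $\mathcal R_n$. Put $u_i=|X_i|/\|X\|$ and $b_i=n^{-1/2}\psi(|X_i|)$, so that $\sum_i\psi(X_i)=n^{1/2}\epsilon'b$. The entire group rejects on the upper $\alpha_n$-tail of $\epsilon'u$. The subgroup does so separately within the two cosets $\epsilon^J=\pm1$.

Write $\Psi=\Psi_\emptyset$, $\Delta=\Psi_J$, $V=\sum_ib_i\Psi_{\{i\}}$ and $W=\sum_ib_i\Psi_{J\triangle\{i\}}$. For $|y|\le1$, let $t_y$ be the solution near $z$ of $\Psi(t)+y\Delta(t)=\alpha_n$, and define
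$$\Lambda(y)=V(t_y)+yW(t_y).$$
By (4), the thresholds $t_0$ and $t_{\pm1}$ give size $\alpha_n+\tilde O(n^{-k-5})$ on the group and on the two cosets. Two threshold tests are pointwise ordered, so their mean absolute difference is the difference of their sizes. As $\sum_i|b_i|=\tilde O(n^{1/2})$, the conditional expectation of $(\varphi_{\mathcal E_{k,n}}-\varphi_{\mathcal R_n})\,\epsilon'b$ equals, up to $\tilde O(n^{-k-4})$,
$$\tfrac12\{\Lambda(1)+\Lambda(-1)\}-\Lambda(0)=\tfrac12\Lambda''(y)\qquad\text{for some }|y|<1 .$$
Put $g=-(\Psi'+y\Delta')$ and $\rho=-(V'+yW')/g$, as functions of $(t,y)$. Then $dt_y/dy=\Delta/g$, $\Lambda'=W-\rho\Delta$ and $\partial_y\rho=-(W'-\rho\Delta')/g$. Therefore, at $t=t_y$,
$$\tfrac12\Lambda''=g^{-1}\big\{\Delta\,(W'-\rho\Delta')-\tfrac12\Delta^2\,\partial_t\rho\big\}. \tag{6}$$

**Step 2: expanding the terms.** From here on, $H_j$ and $h_j$ are evaluated at $z$. As $H_{k-1}=0$, the recurrence $H_{j+1}=zH_j-jH_{j-1}$ gives
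$$H_{k+1}=zH_k\ne0,\qquad H_{k+3}-h_3H_k=-2kH_{k+1}. \tag{7}$$
We have $q_4=\nu_4/n+\tilde O(n^{-3/2})$ and $\Delta=\tilde O(n^{-k/2})$. By (5),
$$t_y=z+(c-\nu_4h_3/12)/n+\tilde O(n^{-3/2}).$$
Let $\Pi=\prod_{j\in J}\tanh(\zeta u_j)=u^J\zeta^k\{1-\frac13\zeta^2\sum_Ju_j^2+\tilde O(n^{-2})\}$. By (5) again, $n\langle\zeta^{k-1}\rangle_{t_y}$ equals $-cH_k$ plus a constant, up to $\tilde O(n^{-1/2})$. For any given $a\in\mathbb R$, we can thus choose $c$ such that
$$\Delta(t_y)=n^{-1}u^JH_{k+1}\{Y+\tilde O(n^{-1/2})\},\qquad Y=a-\tfrac13\sum_{j\in J}(X_j^2-\nu_4). \tag{8}$$

Next,
$$-V'=\Big\langle\sum_ib_i\tanh(\zeta u_i)\Big\rangle,\qquad -W'=\Big\langle\Pi\Big\{\sum_{i\notin J}b_i\tanh(\zeta u_i)+\sum_{j\in J}b_j\coth(\zeta u_j)\Big\}\Big\rangle .$$
Decompose $b=\beta u+r$ with $u'r=0$. Integration by parts gives $\mathbb E[X_1^j\psi(X_1)]=j\mathbb EX_1^{j-1}$. It follows that $\beta=1+\tilde O(n^{-1/2})$, that $r_i=n^{-1/2}\{\psi(|X_i|)-|X_i|\}+\tilde O(n^{-1})$, and that
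$$\gamma:=-\tfrac13\sum_ir_iu_i^3=\frac{\nu_4-3}{3n}+\tilde O(n^{-3/2}).$$

With $u$ in place of $b$, the sums in $V'$ and $W'$ are the logarithmic derivatives of $M$ and $M\Pi$. Integrating by parts in $s$, the component $\beta u$ contributes $\beta t\Psi'$ to $V'$ and $\beta t\Delta'$ to $W'$, up to negligible boundary terms. For the component $r$, we use
$$\sum_ir_i\tanh(\zeta u_i)=\gamma\zeta^3+\tilde O(n^{-2}),\qquad\coth x-\tanh x=x^{-1}-\tfrac23x+O(x^3).$$
At $t=t_y$ this yields $\rho=\beta t+\gamma h_3+\tilde O(n^{-3/2})$, $\partial_t\rho=1+\tilde O(n^{-1/2})$ and $g=\phi(z)+\tilde O(n^{-1})$. The terms with $\beta$ cancel in $W'-\rho\Delta'$, which leaves
$$W'-\rho\Delta'=-\gamma u^J(H_{k+3}-h_3H_k)-\Delta\sum_{j\in J}\frac{r_j}{u_j}+\tfrac23u^JH_{k+1}\sum_{j\in J}r_ju_j+\tilde O(n^{-(k+3)/2}). \tag{9}$$
The division by $u_j$ is harmless, because (8) contains the factor $u^J$.

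**Step 3: averaging.** Put $A_j=\psi(X_j)/X_j-1$. Let $\mathbb E_*$ denote the expectation when $X_1,\dots,X_k$ are i.i.d. with density $x^2f(x)$, which absorbs the factor $(u^J)^2$. Substitute (7)–(9) into (6) and take expectations. By Cauchy–Schwarz, the complement of the good event contributes a negligible amount. The difference between the two derivatives of the power is then
$$n^{-k-3/2}\,\frac{H_{k+1}^2}{\phi(z)}\,\{\Gamma+o(1)\},$$
where
$$\Gamma=\mathbb E_*\Big[\tfrac23k(\nu_4-3)Y-Y^2\sum_JA_j+\tfrac23Y\sum_JA_jX_j^2-\tfrac12Y^2\Big].$$
We have $\mathbb E_*X_1^2=\nu_4$ and $\mathbb E_*X_1^4=\nu_6$, as well as $\mathbb E_*A_1=0$, $\mathbb E_*A_1X_1^2=3-\nu_4$ and $\mathbb E_*A_1X_1^4=5\nu_4-\nu_6$. With $e=\nu_4-3$, independence gives $\mathbb E_*Y=a$ and
$$\begin{aligned}
\mathbb E_*Y^2&=a^2+\tfrac k9(\nu_6-\nu_4^2),\\
\mathbb E_*Y^2\textstyle\sum_JA_j&=\tfrac23ake+\tfrac k9(5\nu_4-\nu_6+2\nu_4e),\\
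\mathbb E_*Y\textstyle\sum_JA_jX_j^2&=-ake-\tfrac k3(5\nu_4-\nu_6+\nu_4e).
\end{aligned}$$
Hence
$$\Gamma=-\tfrac12a^2-\tfrac23ake+\tfrac k{18}(5\nu_6-7\nu_4^2-6\nu_4).$$
For $a=-\frac23ke$, this is $k/18$ times the left-hand side of (2), and so is positive. $\square$

## 9 Proof of Theorem 3

The strategy is to compare the shifts of the data at which the two tests start to reject, and to average over the position of the three constrained observations.

**Step 1: tilting.** The function $K(\lambda)=\log\mathbb Ee^{-\lambda E_1}$ is analytic near zero and is not quadratic. So $K'''(\lambda)\ne0$ for all small $\lambda>0$. Choose $\lambda$ with $K'(\lambda)=\mu_0$, and let $X_i=\mu_0+E_i$. Under the law $Q(dx)\propto e^{-\lambda x}P(dx)$, the observations have mean zero, some variance $\sigma^2$, a non-zero third moment and an exponential moment. We use Section 7 with $k=3$ and the good event under $Q$.

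For a set $J$ of three indices, let $\mathcal S_J=\{s:s^J=1\}$. These groups all have the same power as $\mathcal E_{3,n}$, and we write "av" for the average over $J$. For fixed $U$, the randomized $p$-value at $X+\theta\mathbf 1$ is non-increasing in $\theta$. Let $\theta_J$ and $\theta_0$ be the shifts at which $\mathcal S_J$ and $\mathcal R_n$ start to reject.

**Step 2: the average shift.** We claim that on the good event, for some $c>0$ and all large $n$,
$$\theta_J-\theta_0=\tilde O(n^{-3}),\qquad\operatorname{av}(\theta_J-\theta_0)\le-cn^{-9/2}. \tag{10}$$
Let $N=\|X-\bar X\mathbf 1\|$. For $\tau\in[-2,0]$, put
$$\theta(\tau)=-\bar X+\frac{N\tau}{n\sqrt{1-\tau^2/n}},\qquad u(\tau)=\frac\tau n\mathbf 1+\sqrt{1-\tau^2/n}\;\frac{X-\bar X\mathbf 1}N .$$
Then $u(\tau)$ is the direction of $X+\theta(\tau)\mathbf 1$. It is regular, it satisfies $\mathbf 1'u(\tau)=\tau$, and the first two derivatives of its coordinates are $\tilde O(n^{-1})$.

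Let $G(\tau)$ and $\Delta_J(\tau)$ be $\Psi_\emptyset(\tau)$ and $\Psi_J(\tau)$, computed with $u=u(\tau)$. By (4), the two $p$-values are $G$ and $G+\Delta_J$, up to $\tilde O(n^{-8})$. Differentiating under the integral shows that $G-(1-\Phi)$ and its first two derivatives are $\tilde O(n^{-1})$. Likewise, $\Delta_J$ and its first two derivatives are $\tilde O(n^{-3/2})$.

Let $\tau_0$ solve $G=\alpha$, and let $\tau_0+\delta_J$ solve $G+\Delta_J=\alpha$. Then $\tau_0=-1+\tilde O(n^{-1})$. At $-1$ we have $h_2=0$, $h_3=2$ and $h_6=16$. Evaluating everything at $\tau_0$, we find $\langle\zeta^2\rangle=\tilde O(n^{-1})$ and
$$\Delta_J=u^J\Big\{\langle\zeta^2\rangle-\tfrac13H_4\sum_Ju_j^2+\tilde O(n^{-2})\Big\},\qquad\Delta_J'=-2\phi(1)u^J+\tilde O(n^{-5/2}). \tag{11}$$
In particular, $\Delta_J$ and $\delta_J$ are $\tilde O(n^{-5/2})$. With $g=-G'(\tau_0)=\phi(1)+\tilde O(n^{-1})$, Taylor's theorem gives
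$$g\,\delta_J=\Delta_J+\Delta_J\Delta_J'/g+\tilde O(n^{-5}). \tag{12}$$
By (11) and $\sum_iu_i^2=1$,
$$n^3\operatorname{av}(\Delta_J\Delta_J'/g)=-2\langle\zeta^2\rangle+2q_4H_4+\tilde O(n^{-2}). \tag{13}$$

To average $\Delta_J$ itself, we return to its definition. Put $v_i=\tanh(\zeta u_i)/\zeta$ and $T_j=\sum_iv_i^j$, so that $\Delta_J=\langle\zeta^2v^J\rangle$. Up to $\tilde O(n^{-3/2})$, we have $T_1=\tau_0-\zeta^2q_3/3$, $T_2=1-2\zeta^2q_4/3$ and $T_3=q_3$. By Newton's identity,
$$n(n-1)(n-2)\operatorname{av}v^J=T_1^3-3T_1T_2+2T_3=2+2q_3-2\zeta^2q_4-\tfrac13\zeta^4q_3^2+\tilde O(n^{-3/2}).$$
As $q_3\langle\zeta^2\rangle=\tilde O(n^{-3/2})$, this gives
$$n^3\operatorname{av}\Delta_J=2\langle\zeta^2\rangle-2q_4H_4-\tfrac13q_3^2H_6+\tilde O(n^{-3/2}). \tag{14}$$
The first two terms cancel against (13), and (12) becomes
$$\operatorname{av}\delta_J=-\tfrac{16}3n^{-3}q_3^2+\tilde O(n^{-9/2}).$$
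On the good event, $nq_3^2$ converges uniformly to the squared skewness of $Q$, which is positive. Since $\theta'(\tau)\asymp n^{-1/2}$ and $\theta''(\tau)=O(n^{-3/2})$, this proves (10). It also shows that, on the good event,
$$\mathbf 1'X+n\theta_0=-\|X\|+o(1). \tag{15}$$

**Step 3: from shifts to power.** Put $\omega(y)=\max\{1-|y|,0\}$ and $W(\theta)=\int_{-\infty}^\theta e^{\lambda ny}\omega(n^{1/2}y)\,dy$. Then
$$\mathbb E_PW(\theta_J)=\int e^{\lambda ny}\omega(n^{1/2}y)\{1-\pi_{\mathcal S_J}(\alpha,\mu_0+y)\}\,dy,$$
and likewise for $\theta_0$. It suffices to show that $\operatorname{av}\mathbb E_PW(\theta_J)<\mathbb E_PW(\theta_0)$. After a change of measure, this reads $\mathbb E_Q\operatorname{av}(Z_J-Z_0)<0$, where
$$Z_J=e^{\lambda(\mathbf 1'X+\sigma\sqrt n)}\,W(\theta_J),$$
and $Z_0$ is defined in the same way.

We first bound the contribution outside the good event. If either test accepts at $x$, then
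$$\mathbf 1'x\le-\|x\|+C\|x\|_\infty$$
for an absolute constant $C$. For $\mathcal R_n$, this follows from the Berry–Esseen theorem if $\|x\|_\infty\le\|x\|/10$. Otherwise it follows from $\alpha>1/2$, which forces $\mathbf 1'x\le0$. It extends to $\mathcal S_J$, since a uniform element of $\mathcal S_J$ arises from a uniform element of $\mathcal R_n$ by changing at most one sign.

Applying this to $x=X+y\mathbf 1$ with $|y|\le n^{-1/2}$, we see that $Z_J$ and $Z_0$ are at most a constant times
$$\exp\{\lambda(\sigma\sqrt n-\|X\|)+C\lambda\|X\|_\infty\}.$$
The lower-tail bound for sums of non-negative variables gives $Q[\sigma\sqrt n-\|X\|>a]\le e^{-ca^2}$ for $a>0$. Also, $\mathbb E_Qe^{4C\lambda\|X\|_\infty}=O(n)$ if $\lambda$ is small. So $Z_J$ and $Z_0$ have polynomially bounded second moments, and the complement of the good event contributes a negligible amount.

On the good event, put $\Omega=\exp\{\lambda(\mathbf 1'X+n\theta_0+\sigma\sqrt n)\}$. Within distance $1/n$ of $\theta_0$, the function $W'$ has Lipschitz constant $O(ne^{\lambda n\theta_0})$. By (10),
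$$\operatorname{av}(Z_J-Z_0)\le\Omega\,\big\{-c\,n^{-9/2}\,\omega(n^{1/2}\theta_0)+\tilde O(n^{-5})\big\}.$$
By (15), $\log\Omega=\lambda(\sigma\sqrt n-\|X\|)+o(1)$. So $\log\Omega$ is tight, and $\Omega$ has bounded expectation on the good event. Moreover, $n^{1/2}\theta_0$ converges in law to $\mathcal N(-\sigma,\sigma^2)$. The expectation of $\Omega\,\omega(n^{1/2}\theta_0)$ on the good event is therefore bounded away from zero, and the negative term dominates for large $n$. $\square$

## 10 Proof of Theorem 4

For $x>-1$ we have $\log(1+x)\le x-x^2/2+x^3/3$. Evaluating (3) at $\lambda=\lambda_{\mathcal R_1}$ gives
$$R_{\mathcal E_k}-kR_{\mathcal R_1}\ge\tfrac12m_2^k-m_1^k-\tfrac13m_3^k .$$
As $m_1<m_2$ and $|m_3|<m_2$, this is positive for a large odd $k$. Choose $R_{\mathcal R_1}<r<r'<R_{\mathcal E_k}/k$. By Lemma 1(ii), the entire group has vanishing power at level $e^{-rn}$. Apply Lemma 1(iii) to $\mathcal E_k$, with $m=\lfloor n/k\rfloor$ and rate $kr'$. For large $n$ this gives a subgroup with at least $e^{rn}$ elements that is clean with probability tending to one. Let $\mathcal S_n$ be one of its subgroups of order $2^{\lceil rn/\log2\rceil}$.

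(i) Let $A=|X_1|$, $b(a)=\mathbb E[\operatorname{sign}X_1\mid A=a]$ and $\tau(a)=\tanh(\lambda a)$. The equation that defines $\lambda$ reads
$$\mathbb E[A\{b(A)-\tau(A)\}]=0. \tag{16}$$
We claim that $b-\tau$ is negative below some $a_0>0$ and positive above it. For uniform errors on $[-1,1]$ this holds because $b(a)=1\{a>1-\mu\}$.

In the other case, $b=\tanh(\ell/2)$ with $\ell(a)=V(a+\mu)-V(a-\mu)$. Here $\ell(0)=0$, and $\ell''(a)=V''(a+\mu)-V''(|a-\mu|)>0$ for $a>0$. So $\ell(a)/a$ is strictly increasing. The sign of $b-\tau$ is that of $\ell(a)/a-2\lambda$, and by (16) it must change. This proves the claim.

Since $\tau(a)/a$ is strictly decreasing, (16) now gives
$$m_1-m_2=\mathbb E\Big[\Big\{\frac{\tau(A)}A-\frac{\tau(a_0)}{a_0}\Big\}\,A\,\{b(A)-\tau(A)\}\Big]<0.$$

(ii) Scale $F$ to unit variance and let $\mu\to0$. For each $c>0$, dominated convergence gives $\mu^{-1}\mathbb E[X_1\tanh(c\mu X_1)]\to c$. By monotonicity in $c$, we have $\lambda/\mu\to1$.

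By (16), $m_1-m_2=\mathbb E\,w(\lambda X_1)$ with $w(x)=(\tanh x-x)(1-\tanh x)$. We can write $w(x)=-x^3/3+x^4v(x)$, where $v$ is bounded and continuous with $v(0)=1/3$. As $\mathbb EX_1^3=3\mu+\mu^3$, dominated convergence yields
$$m_1-m_2=\tfrac13(\nu_4-3)\mu^4+o(\mu^4),$$
which is negative for small $\mu$. $\square$
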